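# Attracting Strict Saddles and a Step-Size Criterion for Computing Second-Order Points in $C^{1,1}$ Optimization

Claude

*Autonomous unpublished manuscript*

We construct a function on $\mathbb R^9$ with Lipschitz gradient whose second derivative in one fixed direction is identically $-1$, although all its gradient trajectories converge exponentially. With Robbins–Monro steps and centered noise of bounded variance, stochastic gradient descent on this function converges almost surely to a strict saddle. We then prove a converse for i.i.d. centered isotropic noise with finite fourth moment. If the steps $\alpha_k$ decrease to zero and $\sum\alpha_k^2=\infty$, then almost every bounded run on any $C^{1,1}$ function has a stationary limit point at which some limit of Hessians is positive semidefinite. For such noise, for nonsummable steps decreasing to zero, and in dimension at least nine, strict saddles of all $C^{1,1}$ functions are therefore avoided exactly when $\sum\alpha_k^2=\infty$. As an application we obtain an exterior point method that requires no local minimizers of the penalty functions.

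## 1. Introduction

Quadratic penalty functions and augmented Lagrangians are typically only of class $C^{1,1}$: their gradients are locally Lipschitz, but their Hessians need not exist everywhere. Hiriart-Urruty *et al.* [10] expressed second-order necessary conditions for such functions through a generalized Hessian. Extending work of Auslender [3], Yang [22] passed these conditions from exterior penalty functions to the constrained problem. His method assumes that a descent method delivers a local minimizer of each penalty function. This leaves a basic question. Does gradient descent, randomized if necessary, reach points satisfying the second-order conditions when the function is only $C^{1,1}$?

For smoother functions there is a well-developed theory. Random initialization avoids strict saddles [11, 17], and so does the stochastic iteration

$$x_{k+1}=x_k-\alpha_k\bigl(\nabla f(x_k)+\xi_k\bigr); \tag{1.1}$$

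see [5, 16, 18]. These results require at least a continuous Hessian near the saddle. Their nonsmooth extensions [4, 7] require a smooth active manifold, and the recent counterexamples [13, 14] concern nondifferentiable functions. For general functions with Lipschitz gradient, the smoothing methods of [9, 12] reach approximate conditions involving convex combinations of nearby Hessians.

We show that for $C^{1,1}$ functions the answer depends on the series $\sum\alpha_k^2$. Let $\alpha_k$ decrease to zero with $\sum\alpha_k=\infty$, and assume:

**(N)** The $\xi_k$ are i.i.d., with mean zero, covariance $I$ and finite fourth moment.

If $\sum\alpha_k^2<\infty$, which is the classical Robbins–Monro condition, saddle avoidance fails in every dimension $n\ge9$. There is a single function with Lipschitz gradient on which (1.1) converges almost surely to a strict saddle, from every starting point and for all such steps. Gradient descent with a small constant step also converges to a strict saddle of this function from every starting point. The function is unbounded below, but inf-compact modifications retain a failure probability arbitrarily close to one.

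If $\sum\alpha_k^2=\infty$, then in every dimension and for every $C^{1,1}$ function, almost every bounded run has a limit point satisfying a condition stronger than that of [10, 22]. One matrix is positive semidefinite in all directions, and this matrix is a limit of actual Hessians. For $\alpha_k=(k+1)^{-\gamma}$, $0<\gamma\le1$, and $n\ge9$, the guarantee thus holds exactly when $\gamma\le1/2$.

The counterexample combines Whitney's phenomenon of a function that is nonconstant on a curve of critical points [20] with the idea of vibrational stabilization [15]. Its curve is of Assouad's type [2], and its geometry is related to embeddings of the Grushin plane [21]. Stable nonminimizing equilibria of smooth gradient flows are known [1], but their Hessians are necessarily positive semidefinite. The positive result uses the reversibility of Langevin dynamics, as do analyses of annealing [8] and of hitting times [23]. The additional ingredient is a uniform spectral gap that requires no continuity of the direction of negative curvature.

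Section 2 fixes the second-order conditions. Section 3 constructs the counterexample. Section 4 states a general convergence estimate and derives from it the step-size criterion and an exterior point method. The proofs of this estimate and of one geometric lemma are given in Section 5.

## 2. Limiting Hessians and Strict Saddles

We write $|\cdot|$ for the Euclidean norm and $B(x,R)$ for an open ball. The notation $a\asymp b$ means that each quantity is at most a constant times the other. A function is *$L$-smooth* if its gradient is globally $L$-Lipschitz, and *inf-compact* if its sublevel sets are compact.

Let $f:\mathbb R^n\to\mathbb R$ be $C^{1,1}$. Its Hessian exists almost everywhere. Put

$$\partial_B^2f(x)=\{M:\ \nabla^2f(y_i)\to M\text{ for some }y_i\to x\}.$$

The generalized Hessian $\partial^2f(x)$ of [10] is the convex hull of this set. The necessary condition used in [10, 22] is

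$$\nabla f(x)=0,\qquad \max_{M\in\partial^2f(x)}\langle Mu,u\rangle\ge0\quad\text{for every }u. \tag{2.1}$$

A stationary point violating (2.1) is called a *strict saddle*. At such a point all generalized Hessians share a direction of negative curvature. Our positive results concern the set

$$\mathcal S(f)=\{x:\ \nabla f(x)=0\text{ and }\partial_B^2f(x)\text{ contains a matrix }M\succeq0\},$$

whose points all satisfy (2.1). We also let $\mathcal S_\varepsilon(f)$ be the open set of points $x$ such that $|\nabla f(x)|<\varepsilon$ and $\nabla^2f\succ-\varepsilon I$ on a subset of $B(x,\varepsilon)$ of positive measure.

Three facts will be used.

1. If $x_j\in\mathcal S_{\varepsilon_j}(f)$, $x_j\to x$ and $\varepsilon_j\to0$, then $x\in\mathcal S(f)$. This holds because the Hessians are locally bounded.

2. Every neighborhood of a strict local minimizer of a $C^{1,1}$ function contains a set of positive measure on which the Hessian is positive semidefinite. This follows from Jensen's lemma [6, Lemma A.3].

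3. Let $Z$ be closed. Suppose that a map $g$ is smooth off $Z$ with bounded derivative, and that $|g|\le C\operatorname{dist}(\cdot,Z)$. Then $g$ is Lipschitz. To see this, consider separately the segments that meet $Z$ and those that do not.

**Lemma 2.1.** *Let $f$ be $C^{1,1}$. If $\nabla^2f$ has an eigenvalue at most $-\varepsilon$ almost everywhere in $B(x,R)$, then*

$$\min_{|y-x|\le R}f(y)\le f(x)-\varepsilon R^2/2. \tag{2.2}$$

*Proof.* Let $0<\varepsilon'<\varepsilon$, and let $\bar y$ minimize $f+\varepsilon'|\cdot-x|^2/2$ over the closed ball. If $\bar y$ were interior, adding $(\varepsilon-\varepsilon')|\cdot-\bar y|^2/4$ would produce a strict local minimizer contradicting Fact 2. Hence $|\bar y-x|=R$ and $f(\bar y)+\varepsilon'R^2/2\le f(x)$. Let $\varepsilon'\uparrow\varepsilon$. ∎

## 3. An Attracting Curve of Strict Saddles

**Theorem 3.1.** *There exist a function $f:\mathbb R^9\to\mathbb R$ with globally Lipschitz gradient, a unit vector $u_0$, a continuous curve $\sigma:\mathbb R\to\mathbb R^9$ with closed image $\Sigma$, and constants $c,C>0$ such that:*

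(i) *$f(x+su_0)=f(x)+s\langle\nabla f(x),u_0\rangle-s^2/2$ for all $x$ and $s$;*

(ii) *$\Sigma$ is the set of stationary points of $f$, and $f(\sigma(t))=-t$;*

(iii) *every solution of $\dot x=-\nabla f(x)$ satisfies*

$$\operatorname{dist}(x(t),\Sigma)\le Ce^{-ct}\operatorname{dist}(x(0),\Sigma),\qquad t\ge0.$$

By (i), every stationary point is a strict saddle. Since $|\nabla f|\le L\operatorname{dist}(\cdot,\Sigma)$, property (iii) shows that every trajectory converges exponentially and that each of these saddles is Lyapunov stable.

The idea is as follows. A displacement from $\Sigma$ allows six of the variables to slide rapidly downhill near the curve. Their motion exerts an oscillating force on two other variables. On average this force is a rotation, which stabilizes a linear system containing the concave variable. The sliding motion is supplied by the next lemma, proved in Section 5.

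**Lemma 3.1.** *For every $\varepsilon>0$ there exist a continuous proper curve $\Gamma:\mathbb R\to\mathbb R^6$, real functions $P\ge0$ and $\theta$ of $(z,r)\in\mathbb R^6\times\mathbb R^2$, a $C^1$ function $m(r)$, and constants $c,C>0$ with the following properties, where $Z=\Gamma(\mathbb R)\times\{0\}$.*

(a) *$P$ and $\theta$ are even in $r$ and smooth off $Z$. Their gradients are globally Lipschitz and vanish on $Z$. Moreover, $\theta(\Gamma(t),0)=t$.*

(b) *$P+|r|^2\asymp\operatorname{dist}((z,r),Z)^2$.*

(c) *$|\nabla_zP|^2\ge cP$ and $|\langle\nabla_zP,\nabla_z\theta\rangle|\le CP$.*

(d) *$m(r)\asymp|r|^2$, $|\nabla m(r)|\le C|r|$, and $\bigl||\nabla_z\theta|^2-m(r)\bigr|\le\varepsilon m(r)+CP$.*

*Proof of Theorem 3.1.* **Step 1: a stable linear system.** Write $y=(u,v)\in\mathbb R\times\mathbb R^2$ and put

$$S=\begin{pmatrix}-1&2&0\\2&7&2\\0&2&-3\end{pmatrix},\qquad J=\begin{pmatrix}0&0&0\\0&0&6\\0&-6&0\end{pmatrix}.$$

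Then $\det(\lambda I+S+J)=(\lambda+1)^3$. By Lyapunov's theorem there is a positive definite quadratic form $V$ with

$$\langle\nabla V(y),(S+J)y\rangle=|y|^2. \tag{3.1}$$

Choose $\varphi\in C_c^\infty((1/2,2))$ with $\sum_{j\in\mathbb Z}\varphi(2^{-j}\rho)^2=12$ for all $\rho>0$. For $v\ne0$ define

$$\Psi(\vartheta,y)=\sum_{j\in\mathbb Z}2^j\varphi(2^{-j}|v|)\bigl(v_1\cos(4^{-j}\vartheta)+v_2\sin(4^{-j}\vartheta)\bigr).$$

This function does not depend on $u$, and

$$|\partial_\vartheta^{\,i}\nabla_y^{\,k}\Psi|\le C_{ik}|v|^{2-2i-k}. \tag{3.2}$$

Near any given $v\ne0$ it is periodic in $\vartheta$, with a common period of order $|v|^2$. For a term $A(y)\cos(4^{-j}\vartheta)+B(y)\sin(4^{-j}\vartheta)$, the product of the $\vartheta$-derivative and the $y$-gradient has mean $4^{-j}(B\nabla A-A\nabla B)/2$. Different frequencies are orthogonal. Consequently,

$$\text{the mean of }\Psi_\vartheta\nabla_y\Psi\text{ over a period is }Jy. \tag{3.3}$$

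At $v=0$ we interpret $\Psi$ and its first derivatives as zero.

**Step 2: the function.** We choose positive parameters $\delta,\Lambda,\eta,\tau,\omega$, in this order. Constants in $O_0(\cdot)$ are independent of all five. Constants in $O(\cdot)$ may depend on the first four, but not on $\omega$. The number $\delta$ is a sufficiently small absolute constant.

Apply Lemma 3.1 with $\varepsilon=\delta^2$. From now on $P$ and $\theta$ are evaluated at $(z,\eta v)$, and $m$ at $\eta v$, where $\eta\le1$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define

$$G(z,y)=\frac{\delta^2}{2}\langle Sy,y\rangle+\Lambda P-\theta+\delta\,\zeta\!\left(\frac{P}{|v|^2}\right)\Psi(\theta,y),$$

the last term being zero for $v=0$, and set

$$f(z,y)=\delta^{-2}G(\sqrt\omega\,z,y).$$

On the support of the last term of $G$ we have $P\le2|v|^2$. There the gradients of $P$ and $\theta$ are $O(|v|)$, by (a) and (b). By (3.2), this term, its gradient and its Hessian are $O(|v|^2)$, $O(|v|)$ and $O(1)$, respectively. Fact 3 now shows that $\nabla f$ is Lipschitz.

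Only the quadratic term depends on $u$, so (i) holds in the direction of the $u$-axis. The gradient vanishes at $\sigma(t)=(\omega^{-1/2}\Gamma(\delta^2t),0)$, and $f(\sigma(t))=-t$. Property (iii) excludes other stationary points, so only (iii) remains to be proved. After rescaling $z$ and time, the flow is

$$\dot z=-\omega\nabla_zG,\qquad \dot y=-\nabla_yG.$$

**Step 3: estimates for the flow.** We have $\nabla_zG=a\nabla_zP-b\nabla_z\theta$, where

$$a=\Lambda+\delta\zeta'\Psi/|v|^2=\Lambda+O_0(\delta),\qquad b=1-\delta\zeta\Psi_\vartheta=1+O_0(\delta),$$

with $a=\Lambda$ and $b=1$ at $v=0$. By (c), we can choose $\Lambda$ so large that $\langle\nabla_zP,\nabla_zG\rangle\ge P$.

Evenness and the Lipschitz bounds in (a) give $|\nabla_rP|+|\nabla_r\theta|\le C|r|$. We may therefore choose $\eta$ so small that $\eta|a\nabla_rP-b\nabla_r\theta|\le\delta^3|v|$. The remaining terms of $\nabla_yG$ that contain $1-\zeta$ or $\zeta'$ are $O(|v|)$, and they occur only where $|v|^2\le P$. Thus

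$$\dot y=-\delta^2Sy-\delta\nabla_y\Psi+O_0(\delta^3|y|)+O(\sqrt P),\qquad \dot y=O(|y|). \tag{3.4}$$

It follows that

$$\dot P\le-\omega P+O(|y|^2). \tag{3.5}$$

Properties (c) and (d), together with $m=O(P)$ where $\zeta\ne1$, give

$$\dot\theta/\omega=m\bigl(1-\delta\Psi_\vartheta+O_0(\delta^2)\bigr)+O(P+|y|^2/\omega). \tag{3.6}$$

By (3.4), $y$ either vanishes identically or never vanishes. In the first case (iii) follows from (3.5) and (b). We consider the second.

**Step 4: a Lyapunov function.** Put

$$w=(1+\delta\Psi_\vartheta)\nabla_y\Psi-\delta Jy,\qquad W(\vartheta,y)=\int_0^\vartheta w(s,y)\,ds.$$

Then $w=O_0(|v|)$, and $w$ has mean zero by (3.3). Periodicity and (3.2) give $W=O(|v|^3)$ and $\nabla_yW=O(|v|^2)$. In particular, $W$ is $C^1$ across $v=0$. Also,

$$(1-\delta\Psi_\vartheta)w=\nabla_y\Psi-\delta Jy+O_0(\delta^2|y|). \tag{3.7}$$

Since $m\ge c\eta^2|v|^2$ and $m+\tau|y|^2\ge2\sqrt{m\tau}\,|y|$, we can choose $\tau$ so small that

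$$|v|\,\frac{\tau|y|^2}{m+\tau|y|^2}\le\delta^2|y|. \tag{3.8}$$

Define

$$\Theta(\vartheta,y)=\frac{\delta\langle\nabla V(y),W(\vartheta,y)\rangle}{m+\tau|y|^2}.$$

Then $\Theta=O(|y|^2)$, $\nabla_y\Theta=O(|y|)$ and $\Theta_\vartheta=O(1)$. From (3.6)–(3.8) we obtain

$$\frac1\omega\frac d{dt}\Theta(\theta,y)=\delta\langle\nabla V,\nabla_y\Psi\rangle-\delta^2\langle\nabla V,Jy\rangle+O_0(\delta^3|y|^2)+O(P+|y|^2/\omega).$$

On the other hand, (3.4) and Young's inequality give

$$\dot V=-\delta\langle\nabla V,\nabla_y\Psi\rangle-\delta^2\langle\nabla V,Sy\rangle+O_0(\delta^3|y|^2)+O(P).$$

The oscillating terms cancel in the sum. For small $\delta$, identity (3.1) yields

$$\frac d{dt}(V+\Theta/\omega)\le-\frac{\delta^2}2|y|^2+C_1(P+|y|^2/\omega),$$

with $C_1$ independent of $\omega$. Let $\mathcal V=V+(\Theta+(C_1+1)P)/\omega$. If $\omega$ is fixed large enough, then $\mathcal V\asymp|y|^2+P$ and, by (3.5),

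$$\dot{\mathcal V}\le-\frac{\delta^2}4|y|^2-P.$$

Hence $\mathcal V$ decays exponentially. By (b), it is comparable to the squared distance from $(z,y)$ to $\Gamma(\mathbb R)\times\{0\}$. This proves (iii). ∎

Adding half the squared norm of further variables extends Theorem 3.1 to every $n\ge9$. We next show that noise of finite total variance does not destroy the attraction.

**Theorem 3.2.** *Let $n\ge9$ and let $f$ be as above. There is $\bar\alpha>0$ with the following property. Suppose that*

$$x_{k+1}=x_k-\alpha_k\nabla f(x_k)+e_k,$$

*where the $\alpha_k>0$ are deterministic, $\limsup\alpha_k<\bar\alpha$, $\sum\alpha_k=\infty$, and the $e_k$ are martingale differences with $\sum\mathbb E|e_k|^2<\infty$. Then, for every $x_0$, the iterates converge almost surely to a strict saddle.*

*Given $x_0$, the steps, the noise and $q<1$, there is also an inf-compact function with globally Lipschitz gradient for which this happens with probability at least $q$.*

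*Proof.* Write $d=\operatorname{dist}(\cdot,\Sigma)$, so that $|\nabla f|\le Ld$. Choose $T$ with $Ce^{-cT}\le1/4$ in Theorem 3.1. After discarding finitely many indices, we have $\alpha_k\le\bar\alpha\le1$. Divide the remaining indices into consecutive blocks, in each of which the steps sum to a number in $[T,T+1]$.

Let $d_i$ be the value of $d$ at the start of block $i$. Let $Z_i$ be the largest norm of a partial sum of the $e_k$ in that block. Doob's inequality gives $\sum Z_i^2<\infty$ almost surely.

By Gronwall's inequality, the iterates in block $i$ stay within $C'(\bar\alpha d_i+Z_i)$ of the gradient trajectory with the same initial point, where $C'$ depends only on $f$ and $T$. For small $\bar\alpha$ we get

$$d_{i+1}\le\tfrac12d_i+C'Z_i,\qquad \max_{k\text{ in block }i}d(x_k)\le C''(d_i+Z_i).$$

Thus $\sum d_i^2<\infty$ almost surely. It follows that $d(x_k)\to0$ and $\sum\alpha_k|\nabla f(x_k)|^2<\infty$. Now

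$$f(x_{k+1})-f(x_k)=\langle\nabla f(x_k),e_k\rangle+O\bigl(\alpha_k|\nabla f(x_k)|^2+|e_k|^2\bigr).$$

The remainders are summable. The first terms form a convergent series because their conditional variances are summable. Hence $f(x_k)$ has a finite limit.

Let $\sigma(t_k)$ be a nearest point of $\Sigma$ to $x_k$. Then $|f(x_k)+t_k|\le Ld(x_k)^2/2\to0$. So $t_k$ converges, and $x_k$ converges to a point of $\Sigma$.

For the last assertion, choose $R$ with $\mathbb P(\sup_k|x_k|<R)\ge q$. The penalized function $f+L\max\{|x|-R,0\}^2$ is inf-compact, has Lipschitz gradient, and produces the same iterates on this event. ∎

## 4. Convergence with Infinite Total Variance and an Exterior Point Method

Throughout this section the dimension $n\ge1$ and a noise law satisfying (N) are fixed, and constants may depend on them. The following estimate is proved in Section 5. It is essential that $\kappa$ does not depend on $\beta$.

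**Theorem 4.1.** *For all $L,\varepsilon>0$ there is $\kappa>0$ with the following property. For every $\beta\in(0,1)$ there are $\bar\alpha,C>0$ such that the iterates (1.1) satisfy*

$$\mathbb Ef(x_K)-f(x_0)+\kappa\sum_{k<K}\alpha_k^2\,\mathbb P\bigl(x_k\notin\mathcal S_\varepsilon(f)\bigr)\le\beta\sum_{k<K}\alpha_k^2+C\alpha_0 \tag{4.1}$$

*for every $L$-smooth $f$, every $x_0$ and $K$, and all steps $\bar\alpha\ge\alpha_0\ge\alpha_1\ge\dots>0$.*

**Theorem 4.2.** *Assume* (N). *Let $\alpha_k$ be nonincreasing, with $\alpha_k\to0$ and $\sum\alpha_k^2=\infty$.*

(i) *If $f$ is $L$-smooth and bounded below, then for every $\varepsilon>0$,*

$$\lim_{K\to\infty}\frac{\sum_{k<K}\alpha_k^2\,\mathbb P(x_k\notin\mathcal S_\varepsilon(f))}{\sum_{k<K}\alpha_k^2}=0.$$

(ii) *If $f$ is any $C^{1,1}$ function, then almost surely the sequence $\{x_k\}$, if bounded, has a limit point in $\mathcal S(f)$.*

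*Proof.* (i) Given $\beta$, choose $k_0$ with $\alpha_{k_0}\le\bar\alpha$ and apply (4.1) conditionally on $x_{k_0}$. Since $\mathbb Ef(x_{k_0})<\infty$ and $f$ is bounded below, the upper limit of the quotient is at most $\beta/\kappa$. Let $\beta\downarrow0$.

(ii) Suppose first that $f$ is as in (i). On the event that $\mathcal S_\varepsilon(f)$ is visited only finitely often, the $\alpha_k^2$-weighted proportion of indices with $x_k\notin\mathcal S_\varepsilon(f)$ tends to one. By (i) and Fatou's lemma, this event is null. Taking $\varepsilon=1/j$ and using Fact 1 proves the assertion.

For general $f$ and $R\in\mathbb N$, multiply $f$ by a smooth compactly supported function equal to one on $B(0,R+1)$. This does not change the runs that stay in $B(0,R)$, and the first case applies. ∎

We can now state the criterion.

**Theorem 4.3.** *Let $n\ge9$ and assume* (N). *Let $\alpha_k$ be nonincreasing, with $\alpha_k\to0$ and $\sum\alpha_k=\infty$. The following statements about (1.1) are equivalent.*

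(a) *$\sum\alpha_k^2=\infty$.*

(b) *For every $C^{1,1}$ function $f$ and every $x_0$, almost every bounded run has a limit point in $\mathcal S(f)$.*

(c) *For every inf-compact $f$ with globally Lipschitz gradient and every $x_0$, convergence to a strict saddle has probability zero.*

*Proof.* Theorem 4.2 shows that (a) implies (b). Since $\mathcal S(f)$ contains no strict saddle, (b) implies (c). If (a) fails, Theorem 3.2 with $e_k=-\alpha_k\xi_k$ shows that (c) fails. ∎

We turn to the constrained problem of [22]:

$$\text{(P)}\qquad\min f(x)\quad\text{subject to}\quad g_i(x)\le0\ \ (i\le m_1),\qquad h_j(x)=0\ \ (j\le m_2),$$

with $C^{1,1}$ data. Let $p\ge2$, $0<\rho_\nu\uparrow\infty$, and

$$\phi_\nu=f+\rho_\nu\sum_i\max\{g_i,0\}^p+\rho_\nu\sum_j|h_j|^p,\qquad\nu\ge1.$$

As in [22], suppose that $\phi_1$ is inf-compact and that a feasible point $z$ is given. Let $c_*$ be a lower bound for $\phi_1$, and put $\Delta=f(z)-c_*+1$. Choose a smooth nondecreasing function $\pi$ that is the identity on $(-\infty,c_*+2\Delta+2]$ and is constant near $+\infty$. Then $\tilde\phi_\nu=\pi\circ\phi_\nu$ is constant outside a compact set, so it is $L_\nu$-smooth for some $L_\nu\ge1$.

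Stage $\nu$ of the method is as follows.

1. Take $\kappa$ from Theorem 4.1 for $L_\nu$ and $\varepsilon_\nu=1/(\nu L_\nu)$. Put $T_\nu=\nu^3\Delta/\kappa$, and take $\bar\alpha,C$ for $\beta=1/(2T_\nu+2)$.
2. Make $\nu$ independent runs of (1.1) on $\tilde\phi_\nu$ from $z$, with constant step $\alpha=\min\{\bar\alpha,1,1/(2C)\}$. Stop each run at an independent uniformly distributed index in $\{0,\dots,K-1\}$, where $K=\lceil T_\nu/\alpha^2\rceil$.
3. Let $a_\nu$ be an output with the smallest value of $\tilde\phi_\nu$.

Each stage uses finitely many function and gradient evaluations. For a feasible point $a$, let $I(a)=\{i:g_i(a)=0\}$. We call $\nabla g_i(a)$, $i\in I(a)$, and all the $\nabla h_j(a)$ the *active gradients*.

**Theorem 4.4.** *Under these assumptions, the following holds almost surely. The sequence $\{a_\nu\}$ is bounded and its limit points are feasible. At every limit point $a$ with linearly independent active gradients, there are multipliers $\lambda_i\ge0$, $\mu_j$ and matrices $A\in\partial_B^2f(a)$, $B_i\in\partial_B^2g_i(a)$, $C_j\in\partial_B^2h_j(a)$ such that*

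$$\nabla f(a)+\sum_{i\in I(a)}\lambda_i\nabla g_i(a)+\sum_j\mu_j\nabla h_j(a)=0,$$

*and $A+\sum_{i\in I(a)}\lambda_iB_i+\sum_j\mu_jC_j$ is positive semidefinite on the orthogonal complement of the active gradients.*

In contrast with condition (4.3) of [22], the matrices do not depend on the direction and no convex hull is taken. The final passage to the limit follows [3, 22].

*Proof.* At stage $\nu$, the right side of (4.1) is at most one for every number of steps up to $K$. Hence the output $x$ of one run satisfies

$$\mathbb E\tilde\phi_\nu(x)\le c_*+\Delta,\qquad\mathbb P\bigl(x\notin\mathcal S_{\varepsilon_\nu}(\tilde\phi_\nu)\bigr)\le\nu^{-3}.$$

Since $\tilde\phi_\nu\ge c_*$, Markov's inequality shows that

$$\tilde\phi_\nu(a_\nu)\le c_*+2\Delta,\qquad a_\nu\in\mathcal S_{\varepsilon_\nu}(\tilde\phi_\nu)$$

with probability at least $1-2^{-\nu}-\nu^{-2}$. By the Borel–Cantelli lemma, almost surely both statements hold for all large $\nu$.

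For such $\nu$ we have $|\nabla\tilde\phi_\nu|\le2/\nu$ on $B(a_\nu,\varepsilon_\nu)$, and therefore $\tilde\phi_\nu=\phi_\nu$ on this ball. Boundedness follows from $\phi_1\le\phi_\nu$, and feasibility of limit points follows from $\rho_\nu\to\infty$.

Write

$$\nabla\phi_\nu=\nabla f+\sum_i\lambda_i^\nu\nabla g_i+\sum_j\mu_j^\nu\nabla h_j,$$

where $\lambda_i^\nu=p\rho_\nu\max\{g_i,0\}^{p-1}$ and $\mu_j^\nu=p\rho_\nu|h_j|^{p-2}h_j$. All these functions and gradients are locally Lipschitz. By the positive measure requirement in the definition of $\mathcal S_\varepsilon$, we can choose $y_\nu\in B(a_\nu,\varepsilon_\nu)$ at which all of them are differentiable and $\nabla^2\phi_\nu(y_\nu)\succ-\varepsilon_\nu I$.

Pass to a subsequence with $y_\nu\to a$. For $i\notin I(a)$, the functions $\lambda_i^\nu$ vanish near $a$. Since $\nabla\phi_\nu(y_\nu)\to0$, linear independence forces the other coefficients, evaluated at $y_\nu$, to converge to multipliers satisfying the first-order condition. Along a further subsequence, the Hessians of the data at $y_\nu$ converge to matrices $A,B_i,C_j$.

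Let $u$ be orthogonal to the active gradients at $a$. Let $u_\nu$ be its projection onto the orthogonal complement of the corresponding gradients at $y_\nu$. Linear independence gives $u_\nu\to u$. Each coefficient is a locally Lipschitz function of its own constraint, so its derivative at $y_\nu$ in the direction $u_\nu$ is zero. Consequently, at $y_\nu$,

$$\Bigl\langle\Bigl(\nabla^2f+\sum_i\lambda_i^\nu\nabla^2g_i+\sum_j\mu_j^\nu\nabla^2h_j\Bigr)u_\nu,u_\nu\Bigr\rangle=\langle\nabla^2\phi_\nu\,u_\nu,u_\nu\rangle\ge-\varepsilon_\nu|u|^2.$$

Letting $\nu\to\infty$ completes the proof. ∎

The bound $\bar\alpha$ in Theorem 4.1 is obtained by compactness, so these results give no explicit complexity estimate. We do not know the smallest dimension in which Theorem 4.3 holds, or whether Theorem 4.2 extends to anisotropic noise.

## 5. Appendix: Proofs of Lemma 3.1 and Theorem 4.1

*Proof of Lemma 3.1.* We surround a fractal curve by nested tubes with smooth central curves. The function $P$ measures the squared distance to the relevant central curve, and $\theta$ measures position along it.

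**Step 1: the curves.** Identify $\mathbb R^6$ with $\mathbb C^3$, and index its standard basis $\mathbf e_j$ by $j$ modulo $3$. Fix a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$. Fix also a smooth $\ell$ with

$$\ell'>0,\qquad\ell(1/2)=0,\qquad\ell(1)=5/2,\qquad\ell(s+3)=\ell(s)+3.$$

For a large number $N$ put

$$c_j(t)=N^{-j}\bigl(e^{iN^{2j}t}-1\bigr)\mathbf e_j,\qquad\Gamma=\sum_{j\in\mathbb Z}c_j,\qquad\Gamma_s=\sum_{j\in\mathbb Z}\chi(s-j)c_j.$$

The series converge locally uniformly. Define diagonal operators by $A_s\mathbf e_j=N^{j+\ell(s-j)}\mathbf e_j$, which is consistent modulo $3$. Constants $C$ and those in $\asymp$ may depend on $N$. We have $|\Gamma-\Gamma_s|\le CN^{-s}$ and $|A_sz|\asymp N^s|z|$. If $\Pi\mathbf e_j=\mathbf e_{j+1}$, then

$$\Gamma_{s+1}(N^{-2}t)=N^{-1}\Pi\Gamma_s(t),\qquad A_{s+1}=N\Pi A_s\Pi^{-1}. \tag{5.1}$$

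Let $h=|t-t'|>0$, and choose $j$ with $N^{-2}<N^{2j}h\le1$. Between $t$ and $t'$, the term $c_j$ changes by at least $(2/\pi)N^jh$. For $k\ge1$, the terms $c_{j-3k}$ and $c_{j+3k}$ change by at most $N^{-3k}N^jh$ and $2N^{2-3k}N^jh$, respectively. Thus, for large $N$,

$$\text{the }\mathbf e_j\text{-component of }\Gamma(t)-\Gamma(t')\text{ has modulus at least }N^jh/2. \tag{5.2}$$

The same holds for $\Gamma_s$ when $s\ge j+1$. In particular,

$$|t-t'|\le4N^2|\Gamma(t)-\Gamma(t')|^2, \tag{5.3}$$

so $\Gamma$ and all the $\Gamma_s$ are proper.

**Step 2: nearest points.** Let $\gamma=A_s\Gamma_s$. We claim that if $w$ is within distance one of this curve, then $|w-\gamma(t)|^2$ has a unique minimizer $t$, at which its second derivative is at least one. By (5.1), we may assume $0\le s\le1$.

The terms of $\gamma$ with $j>0$ vanish. Those with $j=0$ and $j=-1$ are circular motions in orthogonal planes, with combined speed

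$$b=\bigl(\chi(s)^2N^{2\ell(s)}+N^{2\ell(s+1)-4}\bigr)^{1/2}\ge N^{1/2}.$$

The terms with $j=-2,-3,-4$ have speeds at most $N^{-1},N^{-1/2},N^{-2}$. Decreasing $j$ by three multiplies the speed by $N^{-3}$. So the terms with $j\le-2$ have total speed at most one. All frequencies present are at most one, and hence

$$b-1\le|\gamma'|\le b+1,\qquad|\gamma''|\le b+1.$$

Let $t,t'$ be minimizers, possibly equal, so that $|\gamma(t)-\gamma(t')|\le2$. If $h=|t-t'|>1$, then $j\le-1$ in (5.2), and

$$|\gamma(t)-\gamma(t')|\ge N^{j+5/2}N^jh/2\ge N^{1/2}/2>2,$$

which is impossible. Thus $h\le1$. The two leading terms now give

$$2\ge|\gamma(t)-\gamma(t')|\ge(2b/\pi-1)h\ge bh/2.$$

It follows that $|w-\gamma|\le6$ between $t$ and $t'$. On this interval, the second derivative of $|w-\gamma|^2$ is at least $2(b-1)^2-12(b+1)\ge1$. This proves the claim.

**Step 3: the tubes.** Put

$$q(z,r,s,t)=|A_s(z-\Gamma_s(t))|^2+N^{2s}|r|^2.$$

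Since $\ell\le0$ on the support of $\chi'$, we have $|A_s\partial_s\Gamma_s|\le2\|\chi'\|_\infty$. Let $c_0=\min\{1,\min\ell'\}>0$. For large $N$,

$$q_s\ge2c_0(\log N)\,q-4\|\chi'\|_\infty\sqrt q\ge1\qquad\text{whenever }q\ge\tfrac12. \tag{5.4}$$

Let $(z,r)\notin Z$. The continuous function $s\mapsto\min_tq$ tends to $0$ at $-\infty$, as is seen by taking $t=0$, and it tends to $\infty$ at $+\infty$. By (5.4), it equals one at exactly one value $s=s(z,r)$. By Step 2, the corresponding minimizer $t=t(z,r)$ is unique. With these values of $s$ and $t$, define

$$D=N^{-2s},\qquad\xi=z-\Gamma_s(t),\qquad\nu=\frac{\Gamma_s'(t)}{|\Gamma_s'(t)|^2},$$

$$P=D-|r|^2=D|A_s\xi|^2\asymp|\xi|^2,\qquad\theta=t+\langle\xi,\nu\rangle.$$

Clearly $|(z,r)-(\Gamma(t),0)|\le C\sqrt D$. For any $t'$, the function $q(\Gamma(t'),0,\cdot,t')$ is bounded, so by (5.4) it never reaches $1/2$. Therefore

$$1\le q(z,r,s,t')^{1/2}\le2^{-1/2}+CN^s|(z,r)-(\Gamma(t'),0)|.$$

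These two estimates prove (b).

**Step 4: derivatives.** The functions $s$ and $t$ are locally bounded off $Z$, and uniqueness makes them continuous. They solve $q=1$, $q_t=0$. The Jacobian of this system in $(s,t)$ is triangular, with diagonal entries $q_s\ge1$ and $q_{tt}\ge1$. Hence $s$ and $t$ are smooth.

On the set where $0\le s\le1$, the quantities $\xi$, $r$ and each derivative of $\Gamma_s(t)$ of positive order are bounded, and $|\Gamma_s'|$ is bounded below. Thus $s,t,P,\theta$ have bounded first and second derivatives on this set. By (5.1), the map $(z,r)\mapsto N^{-1}(\Pi z,r)$ increases $s$ by one and multiplies $D,P,t,\theta$ by $N^{-2}$. Consequently, everywhere off $Z$,

$$|\nabla P|+|\nabla\theta|\le C\sqrt D,\qquad\|\nabla^2P\|+\|\nabla^2\theta\|\le C,\qquad|\theta-t|\le CD.$$

Set $P=0$ and $\theta=t_0$ at $(\Gamma(t_0),0)$. By (b) and (5.3), both $P$ and $|\theta-t_0|$ are at most $C|(z,r)-(\Gamma(t_0),0)|^2$. So $P$ and $\theta$ are differentiable on $Z$ with zero gradient, and Fact 3 gives (a).

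Differentiating $q=1$ and using $q_t=0$, we obtain

$$\nabla_zs=-\frac{2A_s^2\xi}{q_s},\qquad\nabla_zP=\frac{4(\log N)DA_s^2\xi}{q_s}.$$

Since $1\le q_s\le C$, we have $|\nabla_zP|\asymp|\xi|$. The equation $q_t=0$ says that $\nabla_zP$ is orthogonal to $\nu$. In the differential of $\theta$, the identity $\langle\Gamma_s',\nu\rangle=1$ leaves

$$d\theta=\langle dz,\nu\rangle-\langle\partial_s\Gamma_s,\nu\rangle\,ds+\langle\xi,d\nu\rangle.$$

Hence, first for $0\le s\le1$ and then everywhere by scaling,

$$|\nabla_z\theta-\nu|\le C|\xi|. \tag{5.5}$$

This proves (c).

Finally, let $\mu(s)=\sum_j\chi(s-j)^2N^{2j}$, and put $m(r)=1/\mu(-\log_N|r|)$ with $m(0)=0$. Since $\mu(s+1)=N^2\mu(s)$, we have $m\asymp|r|^2$ and $|\nabla m|\le C|r|$. In particular,

$$|1/\mu(s)-m(r)|\le C(D-|r|^2)=CP.$$

For $0\le s\le1$, the terms $j=0,-1,-2$ of $\Gamma_s'$ are orthogonal, the others have total modulus at most $2N^{-3}$, and $\sqrt\mu\ge N^{-1}$. Thus $\bigl||\Gamma_s'|-\sqrt\mu\bigr|\le4N^{-2}\sqrt\mu$, and by scaling this holds for all $s$. Taking $N$ large makes $\mu(s)|\nu|^2$ uniformly as close to one as we wish. Now (5.5) and Young's inequality give (d). ∎

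For Theorem 4.1 we first consider the diffusion

$$dX=-\nabla F(X)\,dt+dB,\qquad X(0)=0, \tag{5.6}$$

where $B$ is a standard Brownian motion. We use the Feynman–Kac formula in the following form [19]. Let $U$ be smooth and bounded below, and suppose that

$$\tfrac12\int|\nabla\psi|^2+\int U\psi^2\ge\lambda\int\psi^2\qquad\text{for all }\psi\in C_c^\infty(\mathbb R^n). \tag{5.7}$$

Then the operator $\psi\mapsto\mathbb E_x[e^{-\int_0^tU(B(s))ds}\psi(B(t))]$ has norm at most $e^{-\lambda t}$ on $L^2$. The passage below from this bound to a pointwise bound is also a standard device for Schrödinger semigroups.

**Lemma 5.1.** *For all $n,L,\varepsilon$ there are $\kappa\in(0,1]$ and $C>0$ such that, for every $L$-smooth $F$ and every $T\ge1$,*

$$\mathbb EF(X(T))-F(0)\le C\log(2T).$$

*If $F$ satisfies (2.2) for all $x$ and $R$, then the right side can be replaced by $C\log(2T)-\kappa T$.*

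*Proof.* Symmetric mollification preserves $L$-smoothness and approximates $F$ and $\nabla F$ uniformly. We may therefore assume that $F$ is smooth, provided that we allow an additive error of one in (2.2).

Put $U=(|\nabla F|^2-\Delta F)/2\ge-nL/2$. For $\psi=\varphi e^{-F}\in C_c^\infty$, integration by parts gives

$$\mathcal E:=\int|\nabla\varphi|^2e^{-2F}=\int|\nabla\psi|^2+2\int U\psi^2. \tag{5.8}$$

Thus (5.7) always holds with $\lambda=0$. We show that under (2.2) it holds with some $\lambda=\kappa(n,L,\varepsilon)\in(0,1]$.

Let $M=2\sqrt{nL}$. By (5.8), $\int|\nabla F|^2\psi^2\le\mathcal E+nL\int\psi^2$. Hence

$$\int_{|\nabla F|>M}\psi^2\le M^{-2}\mathcal E+\tfrac14\int\psi^2. \tag{5.9}$$

Consider a unit lattice cube $Q$ containing a point $x_Q$ with $|\nabla F(x_Q)|\le M$. Let $B_Q$ be the closed ball with center $x_Q$ and radius $R+\sqrt n$. On this ball $|\nabla F|\le M+L(R+\sqrt n)$, so $F$ oscillates by $O(R)$ on each unit cube inside it. If $R$ is large, (2.2) therefore provides a lattice cube $Q'\subset B_Q$ with

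$$\sup_{Q'}F\le\inf_QF-\varepsilon R^2/4.$$

Integrating along the translation from $Q$ to $Q'$ gives

$$\int_Q\varphi^2\le2\int_{Q'}\varphi^2+C_R\int_{B_Q}|\nabla\varphi|^2.$$

We multiply by $\exp(-2\inf_QF)$ and use the bound on $\nabla F$ in $B_Q$ to obtain

$$\int_Q\psi^2\le2e^{-\varepsilon R^2/2}\int_{B_Q}\psi^2+C_R'\int_{B_Q}|\nabla\varphi|^2e^{-2F}.$$

Each point lies in $O(R^n)$ of the balls $B_Q$. Fixing $R=R(n,L,\varepsilon)$ large and summing over $Q$, we get

$$\int_{|\nabla F|\le M}\psi^2\le\tfrac14\int\psi^2+C\mathcal E.$$

Together with (5.9), this gives the required $\kappa$.

Now let $\lambda$ be $0$ or $\kappa$, according to the case. Girsanov's theorem applies because $\nabla F$ has linear growth. With Itô's formula it gives

$$\mathbb Ee^{F(X(T))-F(0)}=\mathbb E\exp\Bigl(-\int_0^TU(B(s))\,ds\Bigr).$$

Put $R_T=2T\sqrt{1+nL/2}$. The event $|B(T)|>R_T$ contributes at most

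$$2^{n/2}e^{nLT/2-R_T^2/(4T)}=2^{n/2}e^{-T}.$$

On the complementary event we use $U\ge-nL/2$ during $[0,1]$, the Markov property at time one, and the Cauchy–Schwarz inequality against the Gaussian density. By the $L^2$ bound, its contribution is at most $Ce^{-\lambda(T-1)}R_T^{n/2}$. The whole expectation is thus at most $C'T^{n/2}e^{-\lambda T}$. Jensen's inequality completes the proof. ∎

*Proof of Theorem 4.1.* Take $\kappa$ and $C$ from Lemma 5.1. Given $\beta$, fix $T\ge1$ with $C\log(2T)\le\beta T/2$. Write $p_k=\mathbb P(x_k\notin\mathcal S_\varepsilon(f))$.

**Step 1: one block.** We claim that there is $h\in(0,\min\{1/2,1/L\})$ such that

$$\mathbb Ef(x_K)-f(x_0)\le\sum_{k<K}\alpha_k^2(\beta-\kappa p_k) \tag{5.10}$$

for all $L$-smooth $f$ and all $x_0$, whenever

$$h\ge\alpha_0\ge\dots\ge\alpha_{K-1}\ge(1-h)\alpha_0,\qquad T\le\sum_{k<K}\alpha_k\le T+h.$$

Otherwise there is a sequence of counterexamples with $h\to0$. We suppress its index. Rescale by

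$$F(X)=\frac{f(x_0+\sqrt{\alpha_0}X)-f(x_0)}{\alpha_0},\qquad X_k=\frac{x_k-x_0}{\sqrt{\alpha_0}}.$$

Then $F$ is $L$-smooth, $F(0)=0$, and

$$X_k=-\sum_{i<k}\alpha_i\nabla F(X_i)+M_k,\qquad M_k=-\alpha_0^{-1/2}\sum_{i<k}\alpha_i\xi_i.$$

We have $\sum_{k<K}\alpha_k^2/\alpha_0\to T$. By (N) and Doob's inequality, $\mathbb E\max_k|M_k|^4$ is bounded. The failure of (5.10) reads

$$\mathbb EF(X_K)>\sum_{k<K}\frac{\alpha_k^2}{\alpha_0}(\beta-\kappa p_k)\ge-(T+1). \tag{5.11}$$

The descent inequality for $L$-smooth functions gives

$$\mathbb EF(X_K)\le-\tfrac12\sum_{k<K}\alpha_k\mathbb E|\nabla F(X_k)|^2+\tfrac12nL(T+1).$$

By (5.11), the sum on the right is bounded along our sequence. Moreover,

$$|\nabla F(0)|\le|\nabla F(X_k)|+L\sum_{i<K}\alpha_i|\nabla F(X_i)|+L|M_k|.$$

Multiplying by $\alpha_k$, summing and taking expectations shows that $|\nabla F(0)|$ is bounded. Along a subsequence, $F$ therefore converges locally in $C^1$ to an $L$-smooth function $F_*$. Gronwall's inequality also shows that $\mathbb E\max_k|X_k|^4$ is bounded.

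By the invariance principle for triangular arrays, the polygons through the points $(\sum_{i<k}\alpha_i,M_k)$ converge in law to standard Brownian motion. This is where isotropy is used. Skorokhod's representation and Gronwall's inequality show that $X_K$ converges in law to $X(T)$, where $X$ solves (5.6) for $F_*$. The functions $F$ have uniform quadratic growth, so the fourth moment bound yields

$$\mathbb EF(X_K)\to\mathbb EF_*(X(T)).$$

Along a further subsequence, one of the following two cases always occurs.

In the first case, $\nabla^2f\succ-\varepsilon I$ on a subset of $B(x_0,\varepsilon/2)$ of positive measure. Then $x_k\in\mathcal S_\varepsilon(f)$ as soon as $\sqrt{\alpha_0}|X_k|<\varepsilon/2$ and $\sqrt{\alpha_0}|\nabla F(X_k)|<\varepsilon$. Hence $\max_kp_k\to0$, and (5.11) gives $\mathbb EF_*(X(T))\ge\beta T$. This contradicts the upper bound $\beta T/2$ from Lemma 5.1.

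In the second case, $\nabla^2F$ has an eigenvalue at most $-\varepsilon$ almost everywhere in $B(0,\varepsilon/(2\sqrt{\alpha_0}))$. These balls exhaust $\mathbb R^n$. By Lemma 2.1 and local uniform convergence, $F_*$ satisfies (2.2) for all $x$ and $R$. Lemma 5.1 gives $\mathbb EF_*(X(T))\le(\beta/2-\kappa)T$, whereas (5.11) gives the lower bound $(\beta-\kappa)T$. This contradiction proves (5.10).

**Step 2: summation.** Put $\bar\alpha=h$, and let $K$ be arbitrary. Divide $\{0,\dots,K-1\}$ into consecutive blocks, closing a block as soon as its steps sum to at least $T$. Call a complete block *regular* if its last step is at least $1-h$ times its first. On each regular block we apply (5.10), conditionally on the initial iterate of the block.

The first steps of successive complete irregular blocks decrease geometrically, with ratio at most $1-h$. The sum of $\alpha_k^2$ over these blocks and the final incomplete block is therefore at most $(T+1)(1+1/h)\alpha_0$. At each such index, the descent inequality gives

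$$\mathbb Ef(x_{k+1})-\mathbb Ef(x_k)+\kappa\alpha_k^2p_k\le(nL/2+1)\alpha_k^2.$$

Adding all these inequalities proves (4.1). ∎

## References

1. P.-A. Absil and K. Kurdyka, On the stable equilibrium points of gradient systems, *Systems Control Lett.* **55** (2006), 573–577.
2. P. Assouad, Plongements lipschitziens dans $\mathbb R^n$, *Bull. Soc. Math. France* **111** (1983), 429–448.
3. A. Auslender, Penalty methods for computing points that satisfy second order necessary conditions, *Math. Programming* **17** (1979), 229–238.
4. P. Bianchi, W. Hachem, and S. Schechtman, Stochastic subgradient descent escapes active strict saddles on weakly convex functions, *Math. Oper. Res.* **49** (2024), 1761–1790.
5. O. Brandière and M. Duflo, Les algorithmes stochastiques contournent-ils les pièges?, *Ann. Inst. H. Poincaré Probab. Statist.* **32** (1996), 395–427.
6. M. G. Crandall, H. Ishii, and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, *Bull. Amer. Math. Soc.* **27** (1992), 1–67.
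7. D. Davis, D. Drusvyatskiy, and L. Jiang, Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization, arXiv:2108.11832.
8. S. B. Gelfand and S. K. Mitter, Recursive stochastic algorithms for global optimization in $\mathbb R^d$, *SIAM J. Control Optim.* **29** (1991), 999–1018.
9. J. Guan and A. M.-C. So, On computing Goldstein approximate second-order stationary points of structured nonsmooth nonconvex programs, arXiv:2607.24122.
10. J.-B. Hiriart-Urruty, J.-J. Strodiot, and V. H. Nguyen, Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data, *Appl. Math. Optim.* **11** (1984), 43–56.
11. J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, Gradient descent only converges to minimizers, *in* "Conference on Learning Theory," 2016.
12. M. Lei, T. K. Pong, M.-C. Yue, L. Zeng, and H. Zhang, A Gaussian smoothing-based zeroth-order method for Goldstein second-order stationarity, arXiv:2607.21258.
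13. J. Li, Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions, arXiv:2610.11298.
14. S. Li and J. Hu, Stochastic subgradient descent at sharply repulsive points: A bounded noise counterexample and Gaussian noise avoidance, arXiv:2610.07777.
15. S. M. Meerkov, Principle of vibrational control: Theory and applications, *IEEE Trans. Automat. Control* **25** (1980), 755–762.
16. P. Mertikopoulos, N. Hallak, A. Kavis, and V. Cevher, On the almost sure convergence of stochastic gradient descent in non-convex problems, *in* "Advances in Neural Information Processing Systems 33," 2020.
17. A.-A. Muşat and N. Boumal, A non-autonomous center-stable set theorem for saddle avoidance in optimization, arXiv:2603.02782.
18. R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, *Ann. Probab.* **18** (1990), 698–712.
19. B. Simon, Schrödinger semigroups, *Bull. Amer. Math. Soc.* **7** (1982), 447–526.
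20. H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.* **1** (1935), 514–517.
21. J.-M. Wu, Bilipschitz embedding of Grushin plane in $\mathbb R^3$, *Ann. Sc. Norm. Super. Pisa Cl. Sci.* **14** (2015), 633–644.
22. X. Q. Yang, An exterior point method for computing points that satisfy second-order necessary conditions for a $C^{1,1}$ optimization problem, *J. Math. Anal. Appl.* **187** (1994), 118–133.
23. Y. Zhang, P. Liang, and M. Charikar, A hitting time analysis of stochastic gradient Langevin dynamics, *in* "Conference on Learning Theory," 2017.
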